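\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title{Finite-Time Blow-Up of Langevin Policy-Value Iteration:\\ A Singularity in Relaxed Control with Controlled Diffusion}
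\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the continuous Langevin policy-value iteration for entropy-regularized stochastic control can become singular in finite time, starting from smooth data. In every state dimension $d\geq3$ we perturb the volatility of a linear-quadratic problem by an amount that is arbitrarily small in any prescribed $C^l$ norm. The perturbation changes neither the optimal value nor the optimal policy. For every discount rate and every entropy parameter, there is then a smooth Gaussian initial policy from which the Hessian of the value iterate and the score residual diverge in finite time, and the policy becomes discontinuous in the state. The same holds for the Wasserstein policy gradient flow with exact policy evaluation. Uniform ellipticity, exploration, heavy discounting and weak dependence of the volatility on the control therefore do not ensure a global classical solution, even in combination. The proof follows a cascade through infinitely many spatial scales, with a feedback from critic to actor that keeps the Langevin noise from stopping it.
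\end{abstract}
\noindent\textbf{Keywords.} Hamilton-Jacobi-Bellman equation; Policy iteration; Relaxed control; Langevin dynamics; Wasserstein policy gradient; Finite-time blow-up.

\section{Introduction}
In the entropy-regularized formulation of stochastic control \citep{wzz}, policy iteration alternates between evaluating a randomized policy and replacing it by the Gibbs law of the resulting Hamiltonian. Its convergence for controlled drift is proved in \citet{hwz}. A controlled diffusion coefficient is harder, because the new policy depends on the Hessian of the value and no regularity is gained in a step. \citet{twz} treat this case for a large discount rate and a small influence of the control on the covariance. On a finite horizon, \citet{miao} proves convergence under structural conditions on the covariances, and \citet{dwyz} remove these conditions. In all of these schemes each step solves a linear equation, and the difficulty lies in passing to the limit.

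When the iteration runs in continuous time, its existence is already a nonlinear question. In the policy-value iteration of \citet{fwa}, the control at each state follows a Langevin diffusion driven by the current Hamiltonian, while the value solves a parabolic equation whose coefficients are averages under the current policy. \citet{fwb} express the rate of improvement through relative Fisher information and project the flow onto parametric actors and critics. They assume that the exact flow exists and is smooth on every finite interval. For policy gradient flows with controlled diffusion and strongly concave Hamiltonian, \citet{zl} likewise assume that the feedback stays smooth. Some results suggest that such assumptions might be removable. Remark 3.5 of \citet{fwa} states global existence for bounded rewards under additional H\"older and dissipativity conditions. In linear-quadratic models the flow reduces to ordinary differential equations \citep{fwb}. For discrete-time Markov decision processes with a quadratic action penalty, \citet{zgl} prove that the Wasserstein policy gradient flow is globally well posed and converges exponentially, without any concavity; see also \citet{sz}.

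We show that for controlled diffusions the existence assumption can fail. Theorem \ref{thm:main} gives a smooth, uniformly elliptic model, arbitrarily close to a linear-quadratic one, in which the iteration blows up in finite time. The Hamilton-Jacobi-Bellman (HJB) equation has a quadratic solution and the optimal policy is a fixed Gaussian, so the singularity is created by the algorithm. One volatility works for all discount rates and entropy parameters. To our knowledge this is the first example of a policy optimization flow for a smooth nondegenerate control problem that loses spatial regularity in finite time. The finite-time breakdown found by \citet{liu} is of a different kind: there, a gain matrix reaches the stability boundary of a regulator problem with rank-deficient excitation.

The mechanism is as follows. Near the origin the mean control is close to $A(\tau)x$, where $\tau$ is the iteration time. Outside the ball of radius $1/A$, the averaged covariance carries a small angular pattern. Each spatial scale occupied by this pattern multiplies the Hessian of the value by a factor slightly larger than one, so the Hessian at the origin is roughly $A^\gamma$ for a small $\gamma>0$. The Hessian also sets the speed of the actor. This leads to $A'\gtrsim A^{1+0.9\gamma}$, and hence to blow-up. The obstacle is the Langevin noise, which would push the control off an unstable equilibrium and end the cascade after finitely many scales. We make the Hamiltonian flat near that equilibrium and let the critic supply the missing instability. The pattern generates a term proportional to $x_1x_2x_3$ in the value. The off-diagonal second derivatives of this term are proportional to $(x_1,x_2,x_3)$, and they move the control across the flat region in the right direction.

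That discontinuous coefficients can produce unbounded Hessians is classical, in the tradition of \citet{gs}. The task here is to make the flow generate such a coefficient from smooth data. Our decomposition of the Hessian into an accumulated angular moment and a bounded remainder is modelled on those used for the Euler equations by \citet{ks} and \citet{elgindi}.

Section \ref{sec:setting} recalls the flows and states the theorem. Section \ref{sec:construction} constructs the model and proves local existence. Section \ref{sec:scales} estimates the critic, the actor and the residual terms at each spatial scale. Section \ref{sec:blowup} closes the estimates and proves the theorem.

\section{Stochastic control problems and the continuous policy-value iteration}\label{sec:setting}
\subsection{Relaxed control problem and the two flows}
The state takes values in $\R^d$ and the control in $\R^n$. We take zero drift, a volatility $\sigma(u)$, and the reward
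\begin{equation}\label{eq:reward}
f(x,u)=-\tfrac12\big(q|x|^2+|u|^2\big),\qquad q\geq0 .
\end{equation}
Write $a=\frac12\sigma\sigma^\top$ and $P:Q=\tr(P^\top Q)$. The Hamiltonian is $\bH(x,u,v_{xx})=f(x,u)+a(u):v_{xx}$. A policy $\pi(x,\cdot)$ is a density on $\R^n$ at each state. With $\bar a(x)=\int a(u)\pi(x,u)du$ and $dX_t=(2\bar a(X_t))^{1/2}dW_t$, its value is
\[
J(x,\pi)=\E_x\int_0^\infty e^{-\beta t}\int\big(f(X_t,u)-\lambda\ln\pi(X_t,u)\big)\pi(X_t,u)\,du\,dt,
\]
where $\beta,\lambda>0$. Let $V$ be the supremum over admissible policies. If $a$ is bounded and $\tr\,a\equiv d$, then $\E_x|X_t|^2=|x|^2+2dt$ under every policy. The Gibbs variational principle then gives the optimal policy and value
\begin{equation}\label{eq:optimum}
\pi^*=\cN(0,\lambda I),\qquad V(x)=-\frac{q|x|^2}{2\beta}-\frac{qd}{\beta^2}+\frac{\lambda n}{2\beta}\ln(2\pi\lambda),
\end{equation}
exactly as in the linear-quadratic problem $a\equiv I$.

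Given an initial policy $\pi_0$, the actor of \citet{fwa,fwb} is
\begin{equation}\label{eq:actor}
du^x_\tau=\nabla_u\bH\big(x,u^x_\tau,v^\tau_{xx}(x)\big)d\tau+\sqrt{2\lambda}\,dB_\tau,\qquad \pi_\tau(x,\cdot)=\text{law of }u^x_\tau .
\end{equation}
The \emph{policy-value iteration} couples it to the critic
\begin{equation}\label{eq:critic}
\partial_\tau v^\tau=-\beta v^\tau+\int\big(\bH(x,u,v^\tau_{xx})-\lambda\ln\pi_\tau\big)\pi_\tau\,du,\qquad v^0=J(\cdot,\pi_0).
\end{equation}
The \emph{Wasserstein policy gradient flow} couples it instead to the exact critic $v^\tau=J(\cdot,\pi_\tau)$. In both cases the score residual is
\[
\cA^\tau(x)=\int\big|\nabla_u\bH(x,u,v^\tau_{xx})-\lambda\nabla_u\ln\pi_\tau\big|^2\pi_\tau(x,u)\,du .
\]

\begin{definition}
Let $\cX_{\tau_1}$ be the Banach space of bounded continuous functions on $[0,\tau_1]\times\R^d$ that are $\frac12$-H\"older in $x$, uniformly in $\tau$. A solution of either flow on $[0,T)$ is \emph{classical} if, for each $\tau_1<T$, we have $v_{xx}\in\cX_{\tau_1}$ and $v/(1+|x|^2)$ is bounded and continuous on $[0,\tau_1]\times\R^d$.
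\end{definition}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $d\geq3$, $n\geq4$, $l\in\mathbb N$ and $\varepsilon_0>0$. There is a smooth, uniformly elliptic volatility $\sigma(u)$ with
\[
\tr\,a\equiv d,\qquad \|a-I\|_{C^l(\R^n)}\leq\varepsilon_0,
\]
that has the following property. For all $\beta,\lambda,T_0>0$ and $q\geq0$ there is a Gaussian initial policy, with constant nondegenerate covariance and smooth, globally Lipschitz mean, for which each of the two flows has a unique maximal classical solution. This solution is smooth in $x$, its lifespan satisfies $0<T\leq T_0$, and for some $c_0>0$:
\begin{enumerate}
\item[(i)] $|v^\tau_{xx}(0)|\geq c_0(T-\tau)^{-9/11}$ for all $\tau<T$;
\item[(ii)] $\sup_x\cA^\tau(x)\geq c_0(T-\tau)^{-18/11}$ for all $\tau<T$;
\item[(iii)] if $(x_1,x_2,x_3)\neq0$, then $\pi_\tau(x,\cdot)$ converges weakly to a law $\pi_T(x,\cdot)$ as $\tau\uparrow T$, and $\int a(u)\pi_T(x,du)$ has no limit as $x\to0$.
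\end{enumerate}
\end{theorem}

For $a\equiv I$ the actor is an Ornstein--Uhlenbeck process, and the same initial policy gives a global solution. In the perturbed model, (i) shows that the solution has no smooth continuation, so the existence hypothesis of \citet{fwb} is a real restriction. By (ii), their suboptimality bound, which involves the supremum of the score residual, cannot remain bounded along the exact flow. We make no claim about $d\leq2$, about Hamiltonians that stay concave in $u$ along the flow, or about weak continuation beyond $T$.

\section{Construction of the model and the initial policy}\label{sec:construction}
Two absolute constants $K\geq1$ and $k_0\in(0,1]$ are fixed in the proof of Proposition \ref{prop:close}. We then choose positive parameters
\[
\eta,\quad c,\quad \vartheta,\quad \varepsilon,\quad \nu
\]
in this order, each sufficiently small in terms of the preceding ones. Only $\nu$ depends on $\beta,\lambda,T_0$, and it enters only the initial policy. Set
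\begin{equation}\label{eq:parameters}
\mu=\tfrac18ck_0\eta,\qquad \alpha=1-4\mu,\qquad R=1/\varepsilon,\qquad \gamma=\tfrac25\eta\varepsilon .
\end{equation}
In particular we require $Kc\leq\eta^2$, $\mu\leq\frac1{16}$, $\vartheta^{1-\alpha}\leq c\mu$ and $\varepsilon\leq(c\mu)^2$. The constants in $C$ and $O(\cdot)$ are absolute: they depend on none of the parameters, nor on $K$ or $k_0$. A constant $C_*$ may depend on $\beta$, $\lambda$ and all parameters \emph{except} $\nu$.

\subsection{The volatility}
Only the first three coordinates of $x$ and $u$ are involved. For $\theta\in S^2$ and a symmetric $3\times3$ matrix $P$, put
\[
P_0=\operatorname{diag}(1,1,-2),\qquad D(P)=\tfrac16P_0:P,\qquad Z(P)=(P_{23},P_{13},P_{12}),
\]
\[
Y_2(\theta)=\theta^\top P_0\theta,\qquad Y_3(\theta)=\theta_1\theta_2\theta_3,\qquad Y=Y_2+Y_3 .
\]
Then $D(P_0)=1$. The functions $1,Y_2,Y_3$ are orthogonal in $L^2(S^2)$, and $\|Y_2\|^2=16\pi/5$.

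Fix three smooth functions on $[0,\infty)$. The function $\psi$ is nonincreasing, equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. The function $\chi$ is nondecreasing, vanishes on $[0,2]$ and equals $1$ on $[3,\infty)$. The function $F$ satisfies
\[
F(\rho)=\tfrac12\rho^2\ \ (\rho\leq1),\qquad F'(\rho)=\rho^{-3/4}\ \ (\rho\geq2),\qquad F'>0\text{ on }(0,\infty),\qquad |F''|\leq1 .
\]
Let $\ell(\rho)=\psi(8\rho)\int_0^\rho\psi(y/2\vartheta)dy$. For $u=\rho\theta\in\R^3$ define
\[
g(u)=\psi\Big(\frac{\rho}{4R}\Big)\Big(F(\rho)-\int_0^\rho\ell+\eta\chi(\rho)Y(\theta)\Big),\qquad j(u)=\psi(8\rho)\,u,
\]
\begin{equation}\label{eq:a}
a(u)=I+\frac\varepsilon6\,g(u)P_0+\frac c2\begin{pmatrix}0&j_3&j_2\\ j_3&0&j_1\\ j_2&j_1&0\end{pmatrix}(u).
\end{equation}
For $d>3$, extend $a$ by an identity block. Set $\sigma=(2a)^{1/2}$. The matrix $a-I$ is trace-free and vanishes for $\rho\geq4R$. Its $C^l$ norm is at most $C(l)c+C(l,\vartheta)\varepsilon^{3/4}$, which we make smaller than $\varepsilon_0$. Moreover,
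\begin{equation}\label{eq:pairing}
(a(u)-I):P=\varepsilon g(u)D(P)+c\,j(u)\cdot Z(P).
\end{equation}
We have $\ell(\rho)=\rho$ on $[0,\vartheta]$, $0\leq\ell\leq\min(\rho,2\vartheta)$ and $-C\vartheta\leq\ell'\leq1$. On $[2,\infty)$ both $|F''|$ and $F'/\rho$ are below $\frac13$. Consequently
\begin{equation}\label{eq:g}
\begin{gathered}
g=0\ \text{ for }|u|\leq\vartheta,\qquad |\nabla g|\leq C,\qquad \operatorname{Lip}(\nabla g)\leq1+\mu,\\
|\nabla g(u)-u|\leq2\vartheta^{1-\alpha}|u|^\alpha\ \text{ for }|u|\leq1 .
\end{gathered}
\end{equation}

Let $\Phi_t$ be the flow of $\dot u=\nabla g(u)$, and let $G(t,u)=g(\Phi_tu)$. The next lemma shows that this flow acquires the angular pattern $Y$ and keeps it for a long time.

\begin{lemma}\label{lem:flow}
Let $|u|>\frac18$ and $0\leq t\leq6/\gamma$.

(a) We have $|\Phi_tu|>\frac18$, and
\[
|G|+t|\partial_tG|\leq C\min(|u|+t,R)^{1/4},\qquad |u|\,|\nabla_uG|\leq C\min(|u|,R)^{1/4}.
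\]

(b) If $u=\rho_0\theta_0$ with $\rho_0\leq R$, then
\[
G(t,u)=G^0(t,\rho_0)+\eta\,w(t,\rho_0)Y(\theta_0)+O(\eta^2),\qquad 0\leq w\leq C .
\]
There is an absolute constant $L_0\geq1$ such that $|w-1|\leq\frac1{100}$ whenever $\rho_0+t\geq L_0$.
\end{lemma}
\begin{proof}
On $\{|u|\geq R/2\}$ we have $|\nabla^ig|\leq CR^{1/4-i}$ for $i\leq2$. Since $t\leq15R/\eta$, a trajectory starting at $|u|\geq R$ moves by at most $CR^{1/4}/\eta$, and $|\nabla\Phi_t|\leq C$ along it. As $g=0$ for $|u|\geq4R$, this proves (a) for $|u|\geq R$.

Now let $\rho_0\leq R$. Write $\Phi_tu=\rho\theta$ and $\zeta(\rho)=\int_2^\rho dy/F'(y)$. While $\frac18<\rho<2R$,
\begin{equation}\label{eq:polar}
\dot\zeta=1+\eta\frac{\chi'(\rho)}{F'(\rho)}Y(\theta),\qquad \dot\theta=\eta\frac{\chi(\rho)}{\rho^2}\nabla_{S^2}Y(\theta).
\end{equation}
Thus $\frac12\leq\dot\zeta\leq2$. Since $\zeta=\frac47\rho^{7/4}+\text{const}$ for $\rho\geq2$, the radius increases and stays below $2R$. Also $t\leq C\rho^{7/4}$ and $\int\rho^{-2}dt\leq C$. The first bound in (a) follows from $|G|\leq C\rho^{1/4}$, $\partial_tG=|\nabla g|^2\leq C\rho^{-3/2}$ and $\rho\leq\rho_0+Ct$.

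The derivative of the vector field \eqref{eq:polar} with respect to $(\zeta,\theta)$ is $O(\rho^{-2})$, which is integrable in time. Hence $G$ has bounded derivatives with respect to the initial point $(\zeta_0,\theta_0)$. If $\rho_0\geq3$, then $\zeta=\zeta_0+t$ and $|\partial\theta/\partial\zeta_0|\leq C\int|\partial_\zeta\rho^{-2}|dt\leq C\rho_0^{-2}$. Therefore $|\partial G/\partial\zeta_0|\leq F'(\rho)^2+C\rho_0^{-2}\leq C\rho_0^{-3/2}$. Since $\rho_0\partial_{\rho_0}=\rho_0^{7/4}\partial_{\zeta_0}$ there, the second bound follows.

For (b), define $\rho^0$ by $\zeta(\rho^0)=\zeta_0+t$. By \eqref{eq:polar}, $\theta-\theta_0$ and $\rho-\rho^0$ are $O(\eta)$. Changing variables from $t$ to $\rho$ in the first equation gives
\[
\zeta(\rho)-\zeta(\rho^0)=\eta Y(\theta_0)\int_{\rho_0}^{\rho^0}\frac{\chi'}{F'^2}\,dy+O(\eta^2).
\]
We have $dF/d\zeta=F'^2$, and $d^2F/d\zeta^2$ is bounded. So the expansion holds with
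\[
w=\chi(\rho^0)+F'(\rho^0)^2\int_{\rho_0}^{\rho^0}\frac{\chi'}{F'^2}\,dy .
\]
This function is nonnegative and bounded, and it tends to $1$ as $\rho_0+t\to\infty$.
\end{proof}

\subsection{The initial policy and the rescaled flows}
Denote the original variables by $\hat\tau,\hat x$. From now on,
\[
\tau=\hat\tau/\nu,\qquad x=\sqrt\beta\,\hat x,\qquad r_0=\nu^3,\qquad A_0=20R/r_0 .
\]
Fix a smooth nondecreasing function $\phi$ with $\phi(y)=20y$ for $y\leq\frac14$ and $\phi(y)=6$ for $y\geq\frac12$. For $x\in\R^3$ let
\[
U_0(x)=R\,\phi(|x|/r_0)\,x/|x| .
\]
Thus $U_0(x)=A_0x$ for $|x|\leq r_0/4$, and $5R\leq|U_0|\leq6R$ elsewhere. The initial policy is
\begin{equation}\label{eq:pi0}
\pi_0(x,\cdot)=\cN\big(U_0(x_1,x_2,x_3),\nu I_3\big)\otimes\cN\big(\sqrt{3/\nu}\,x_3,\lambda\big)\otimes\cN(0,\lambda I_{n-4}).
\end{equation}
The fourth control is there only to give the initial value a large Hessian. Along either flow, the controls $u_4,\dots,u_n$ are independent Ornstein--Uhlenbeck processes of variance $\lambda$, and the mean of $u_4$ is $e^{-\nu\tau}\sqrt{3/\nu}\,x_3$. Henceforth $u$ and $\pi$ refer to the first three controls.

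Let $\delta=1/(\beta\nu)$ for the policy-value iteration and $\delta=0$ for the exact critic. Define $p(\tau)$ and $\tilde p(\tau)$ by $\delta p'+p=e^{-2\nu\tau}$ and $\delta\tilde p'+\tilde p=-3p$, with $p(0)=1$ and $\tilde p(0)=-3$. Then $|p'|\leq2\nu$. Write
\[
v=V+\frac1{\beta\nu}\Big(z-\frac32\,p\,x_3^2+\tilde p\Big),\qquad P=pP_0+(\nabla^2z)^\circ,
\]
where $\circ$ denotes the trace-free part of the upper left $3\times3$ block. Since $\nabla^2(-\frac32x_3^2)=P_0-I_3$, the corresponding part of $v_{\hat x\hat x}$ is $P/\nu$. Substituting, and using $\tr(a-I)=0$, turns both flows into
\begin{align}
du&=\big(h(\tau,x,u)-\nu u\big)d\tau+\sqrt{2\lambda\nu}\,dB_\tau,& h(\tau,x,u)&=\nabla_u\big(a(u):P(\tau,x)\big),\label{eq:u}\\
\delta\,\partial_\tau z+z-\Delta z&=(\bar a-I):P+\Psi,& \Psi(\tau,x)&=-\lambda\nu\,\KL\big(\pi_\tau(x,\cdot)\,\|\,\cN(0,\lambda I_3)\big).\label{eq:z}
\end{align}
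Here $u_0=U_0(x)+\sqrt\nu\,\xi$ with $\xi$ standard normal, and we use the same $\xi$ and $B$ for all $x$. The condition $v^0=J(\cdot,\pi_0)$ says that $z(0,\cdot)$ solves \eqref{eq:z} without the term $\delta\partial_\tau z$. When $\bar a$ and $\Psi$ are bounded and H\"older in $x$, the maximum principle shows that a solution $z$ of quadratic growth is the unique bounded one, and It\^o's formula identifies the stationary equation with policy evaluation.

\subsection{Local existence}
We use the following Schauder theorem \citep{lorenzi,kp}. If $\bar a,S\in\cX_{\tau_1}$, $\bar a$ is uniformly elliptic, $\delta>0$ and $z_0\in C_b^{2,1/2}$, then the Cauchy problem for $\delta\partial_\tau z+z-\bar a:\nabla^2z=S$ has a unique bounded solution. Its norm $\sup_\tau\|z\|_{C^{2,1/2}}$ is at most a constant times $\|z_0\|_{C^{2,1/2}}+\|S\|_{\cX_{\tau_1}}$, and the constant depends on $\bar a$ only through its norm and ellipticity. We also use the classical elliptic counterpart.

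\begin{lemma}\label{lem:local}
The system \eqref{eq:u}--\eqref{eq:z} has a unique maximal solution with $P\in\cX_{\tau_1}$ for all $\tau_1<T$, where $T\in(0,\infty]$. If $T<\infty$, then $\|P\|_{\cX_{\tau_1}}\to\infty$ as $\tau_1\uparrow T$. For every $i$, the map $\tau\mapsto P(\tau,\cdot)$ is continuous from $[0,T)$ to $C_b^i$.
\end{lemma}
\begin{proof}
Consider \eqref{eq:u} with $U_0(x)$ and $P(\cdot,x)$ replaced by a point $y\in\R^3$ and a continuous matrix path $Q$. Let $\pi^\circ_\tau$ be the nondegenerate centered Gaussian density obtained for $y=0$ and $Q=0$. Write $\pi_\tau(e^{-\nu\tau}y+u)=\varrho_\tau(u)\pi^\circ_\tau(u)$. With $h$ translated accordingly,
\[
\partial_\tau\varrho=\lambda\nu\Delta\varrho+(\nu u+2\lambda\nu\nabla\ln\pi^\circ)\cdot\nabla\varrho-h\cdot\nabla\varrho-(\dv h+h\cdot\nabla\ln\pi^\circ)\varrho,\qquad\varrho_0=1 .
\]
The first two terms form an Ornstein--Uhlenbeck operator. By its Gaussian representation, its evolution from $\tau'$ to $\tau$ is bounded on $C^i_b$ and maps $C_b^i$ to $C_b^{i+1}$ with norm of order $(\tau-\tau')^{-1/2}$. The other coefficients are smooth and compactly supported in $u$, smooth in $y$, and linear in $Q$. So the Duhamel series for $\varrho$ converges in every $C^i_b$, together with its derivatives in $(y,Q)$. The maximum principle bounds $\varrho$ below by a positive constant.

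It follows that $(y,Q)\mapsto(\bar a,\Psi)\in C[0,\tau_1]$ is smooth, with derivatives bounded on bounded sets. By Duhamel's formula, a derivative in which one of the directions is a path $\dot Q$ is bounded at time $\tau$ by a multiple of $\int_0^\tau|\dot Q|$. Applying this map at each $x$ gives a smooth map $(U_0,P)\mapsto(\bar a,\Psi)$ from $C_b^{1/2}\times\cX_{\tau_1}$ to $\cX_{\tau_1}$.

Given $(\bar a,\Psi)$, solve the linear equation $\delta\partial_\tau z+z-\bar a:\nabla^2z=p(\bar a-I):P_0+\Psi$ with its stationary initial condition, and put $\cS(P)=pP_0+(\nabla^2z)^\circ$. By the Schauder theorem, $\cS$ is smooth. On bounded sets it satisfies
\[
\|\cS(P)-\cS(\tilde P)\|_{\cX_\tau}\leq\text{const}\int_0^\tau\|P-\tilde P\|_{\cX_{\tau'}}d\tau' .
\]
Picard iteration gives local existence, uniqueness, and continuation as long as the norm of $P$ stays bounded.

The same inequality shows that $I-\cS'(P)$ is invertible. By the implicit function theorem, $P\in\cX_{\tau_1}$ depends smoothly on $U_0\in C_b^{1/2}$. We now use the parameter trick of \citet{angenent}. The translates of $U_0$ form a smooth family in $C_b^{1/2}$, and the system is translation invariant. Hence all $x$-derivatives of $P$ belong to $\cX_{\tau_1}$. Finally, $z$ is Lipschitz in $\tau$, uniformly in $x$. For $\delta>0$ this follows from \eqref{eq:z}. For $\delta=0$ it follows from the maximum principle, since $\bar a$ and $\Psi$ are Lipschitz in $\tau$. Interpolation gives the stated continuity.
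\end{proof}

By uniqueness, $z$ does not depend on $x_4,\dots,x_d$, so we take $d=3$. Let $\cG$ be the group generated by the exchange of the first two coordinates and by the sign changes of two coordinates at a time. For $O\in\cG$ we have $a(Ou)=Oa(u)O^\top$ and $U_0(Ox)=OU_0(x)$. By uniqueness again, $z(\tau,\cdot)$ is $\cG$-invariant. The only invariant trace-free symmetric matrices are the multiples of $P_0$, and the only invariant cubic forms are the multiples of $x_1x_2x_3$.

\section{Scale-by-scale analysis of the actor and the critic}\label{sec:scales}
Put $\Omega_r=\{r/4\leq|x|\leq r\}$ for $0<r<1$, and $\Omega_1=\{|x|\geq\frac14\}$. Define the submultiplicative norms
\[
|\varphi|_r=\sup_{\Omega_r}|\varphi|+r^{1/2}\sup_{x\neq x'\in\Omega_r}\frac{|\varphi(x)-\varphi(x')|}{|x-x'|^{1/2}}\quad(r\leq1),\qquad |\varphi|_r=|\varphi|_1\quad(r>1).
\]

\subsection{The Hessian of the critic}
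Let $\cT S=(\nabla^2(1-\Delta)^{-1}S)^\circ$. This operator annihilates constants. With $\kappa_2(r)=e^{-r}(1+r+\frac13r^2)$ and $\kappa_3(r)=e^{-r}(1+r+\frac25r^2+\frac1{15}r^3)$, define
\begin{equation}\label{eq:moments}
\begin{aligned}
m_S(r)&=\frac1{8\pi}\int_r^\infty\kappa_2(r')\int_{S^2}Y_2(\theta)S(r'\theta)\,d\theta\,\frac{dr'}{r'},\\
N_S&=\frac{15}{4\pi}\int_0^\infty\kappa_3(r')\int_{S^2}Y_3(\theta)S(r'\theta)\,d\theta\,\frac{dr'}{r'^2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:linear}
Let $S\in C_b^{1/2}(\R^3)$ be $\cG$-invariant. Then $\cT S(0)=m_S(0)P_0$, and for $r\leq1$,
\begin{equation}\label{eq:lin1}
|\cT S-m_S(r)P_0|_r\leq C\int_0^\infty\min\Big\{\Big(\frac{r'}r\Big)^3,\frac r{r'}\Big\}|S|_{r'}\frac{dr'}{r'} .
\end{equation}
For $r<1$, whenever the right side is finite,
\begin{equation}\label{eq:lin2}
|Z(\cT S)-N_S\,x|_r\leq C\int_0^\infty\min\Big\{\frac r{r'},\Big(\frac r{r'}\Big)^2\Big\}|S|_{r'}\frac{dr'}{r'} .
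\end{equation}
\end{lemma}
\begin{proof}
The fundamental solution of $1-\Delta$ is $\Upsilon(y)=e^{-|y|}/(4\pi|y|)$. For $y=|y|\theta$,
\[
(\nabla^2\Upsilon)^\circ=\kappa_2(|y|)\frac{3\theta\theta^\top-I}{4\pi|y|^3},\qquad -\partial_1\partial_2\partial_3\Upsilon=\kappa_3(|y|)\frac{15\,Y_3(\theta)}{4\pi|y|^4}.
\]
The operator $\cT$ is the principal value convolution with the first kernel. This kernel has zero spherical means, and its derivatives of order $i\leq2$ are $O(|y|^{-3-i}e^{-|y|/2})$. The matrix $\cT S(0)$ is invariant, so it is a multiple of $P_0$. Applying $D$ identifies the multiple as $m_S(0)$.

Let $r<1$. With a smooth radial partition of unity at scale $r$, write $S=S_1+S_2+S_3$, with supports in $\{|y|\leq r/8\}$, $\{r/16\leq|y|\leq4r\}$ and $\{|y|\geq2r\}$. The kernel bounds give $|\cT S_1|_r\leq Cr^{-3}\int|S_1|$. The classical H\"older estimate for singular integrals, rescaled, gives $|\cT S_2|_r\leq C\int_{r/32}^{32r}|S|_{r'}dr'/r'$. The same quantity bounds $|m_{S_3}(0)-m_S(r)|$.

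The function $\Upsilon*S_3$ is smooth and invariant on $\{|x|\leq r\}$. There $|\nabla\cT S_3|\leq C\int|y|^{-4}|S_3|dy$, and $\cT S_3(0)=m_{S_3}(0)P_0$. This proves \eqref{eq:lin1}. By invariance, the cubic Taylor term of $\Upsilon*S_3$ is $N_{S_3}x_1x_2x_3$, and $Z(\nabla^2(x_1x_2x_3))=x$. Hence
\[
|Z(\cT S_3)-N_{S_3}x|_r\leq Cr^2\int|y|^{-5}|S_3|dy .
\]
Together with $r|N_S-N_{S_3}|\leq Cr\int_0^{4r}|S|_{r'}r'^{-2}dr'$, this proves \eqref{eq:lin2}. For $r=1$, treat $S_1$ as above, and apply to $S-S_1$ the boundedness of $\cT$ on $C_b^{1/2}$.
\end{proof}

\subsection{The bootstrap hypotheses}
Write $D=D(P)$ and $Z=Z(P)$. Let $U$ be the noiseless actor driven by the true Hessian:
\begin{equation}\label{eq:U}
\partial_\tau U=h(\tau,x,U)=\varepsilon D\,\nabla g(U)+c\,\nabla j(U)^\top Z,\qquad U(0,x)=U_0(x).
\end{equation}
Then $U(\tau,0)=0$ and $|U|\leq6R$. For $|x|\geq r_0/4$ we have $U=U_0$. Equation \eqref{eq:z} reads $P=pP_0+\cT(S_0+e)$, where
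\[
S_0=\varepsilon g(U)D+c\,j(U)\cdot Z,\qquad e=(\bar a-a(U)):P+\Psi-\delta\,\partial_\tau z .
\]
Both functions are $\cG$-invariant. The main source $S_0$ vanishes for $|x|\geq r_0/4$, and it vanishes to second order at the origin. Define
\[
m(\tau,r)=p+m_{S_0+e}(r),\qquad M(\tau)=m(\tau,0),\qquad N(\tau)=N_{S_0},
\]
so that $P(\tau,0)=MP_0$. Let $A$ solve the linear equation $A'=\varepsilon MA+cN$ with $A(0)=A_0$. Setting $k=N/(\varepsilon MA)$, we have
\begin{equation}\label{eq:A}
A'=\varepsilon M(1+ck)A .
\end{equation}
For $0\leq r\leq1$ put
\[
s=s(\tau,r)=A\min(r,r_0),\qquad \hat s=\max(s,1),\qquad \omega(s)=\min(s,R)^{1/4}.
\]
We say that (B) holds at time $\tau$ if the following three conditions hold for all $0<r\leq1$.
\begin{enumerate}
\item[(B1)] $|P-MP_0|_r\leq K\varepsilon Ms^\alpha$ if $s\leq1$, and $|P-m(r)P_0|_r\leq K\varepsilon\,m(r)\,\omega(s)$ if $s\geq1$.
\item[(B2)] $\frac12\leq m(1)\leq2$, and for $r\leq r'\leq1$,
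\[
\frac12\Big(\frac{\hat s(r')}{\hat s(r)}\Big)^{0.9\gamma}\leq\frac{m(r)}{m(r')}\leq2\Big(\frac{\hat s(r')}{\hat s(r)}\Big)^{1.1\gamma}.
\]
\item[(B3)] $k_0\eta\leq k\leq1$, and $|Z-Nx|_r\leq\varepsilon M(Ks^{3/2}+\varepsilon s^\alpha)$ if $s\leq1$.
\end{enumerate}
By continuity (B2) extends to $r=0$. \emph{For the rest of this section we assume that (B) holds on $[0,\tau_1]$, where $\tau_1<T$.}

\paragraph{Growth and duration.}
The function $A$ increases, and $\Lambda(\tau,r)=r_0A/\hat s\geq1$ is nondecreasing in $\tau$. By (B2),
\begin{equation}\label{eq:m}
\tfrac14\Lambda^{0.9\gamma}\leq m\leq4\Lambda^{1.1\gamma}.
\end{equation}
Taking $r=0$ and using \eqref{eq:A} gives
\begin{equation}\label{eq:riccati}
\tfrac\varepsilon4(r_0A)^{1+0.9\gamma}\leq(r_0A)'\leq8\varepsilon(r_0A)^{1+1.1\gamma},\qquad\text{and hence}\qquad\tau_1\leq\frac5{\varepsilon\gamma}.
\end{equation}
Suppose $s(\tau,r)\geq1$. Let $\tau_r$ be the first time at which $s(\cdot,r)\geq1$, and put $s_*=s(\tau_r,r)$ and $\bar t=\varepsilon\int_{\tau_r}^\tau m(\tau',r)d\tau'$. By \eqref{eq:A}, $\bar t$ is the integral of $(m/M)(1+ck)^{-1}$ against $d\ln s$. So (B2) yields
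\begin{equation}\label{eq:age}
\frac14\int_{s_*}^sy^{-1-1.1\gamma}dy\leq\bar t\leq2\int_1^sy^{-1-0.9\gamma}dy\leq\min\Big(2\ln s,\frac3\gamma\Big).
\end{equation}
Let $s_1=L_0e^{8L_0}$, an absolute constant. If $s\geq s_1$, then either $s_*\geq L_0$, or the lower bound gives $\bar t\geq\frac18\ln(s_1/L_0)=L_0$. Thus
\begin{equation}\label{eq:s1}
s\geq s_1\quad\Longrightarrow\quad s_*+\bar t\geq L_0 .
\end{equation}

\paragraph{Gronwall bounds in the core.}
While $s\leq1$ we use the time variable $t=\varepsilon\int_0^\tau M$. Then $s=Ar$ and $d\ln s/dt=1+ck\geq1+8\mu$. By \eqref{eq:parameters}, $\alpha\geq\frac34$ and $\alpha(1+8\mu)\geq1+2\mu$. Hence $e^{(1+\mu)t}s(0)^\alpha\leq s^\alpha$ and $\int_0^ts^\alpha dt'\leq2$. With $\mathcal I[\varphi]=\int_0^te^{(1+\mu)(t-t')}\varphi(t')dt'$, we also obtain
\begin{equation}\label{eq:gronwall}
\mathcal I[s^\alpha]\leq s^\alpha/\mu,\qquad \mathcal I[s^{3/2}]\leq4s^{3/2},\qquad \mathcal I[cks]\leq2s .
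\end{equation}
The last bound holds because $\frac d{dt}(e^{-(1+\mu)t}s)\geq\frac12ck\,e^{-(1+\mu)t}s$. Let $L(\tau,x)$ be the Lipschitz constant of $h(\tau,x,\cdot)$. By \eqref{eq:g} and (B1), for $x\in\Omega_r$,
\begin{equation}\label{eq:L}
L\leq\varepsilon M(1+\mu+Cs^\alpha)\quad\text{if }s\leq1,\qquad L\leq C_*m\quad\text{always}.
\end{equation}
Thus the feedback $ck$ makes $s^\alpha$ grow faster than two actor trajectories can separate. This is what will keep the noise under control.

\paragraph{Differences.}
A \emph{pair at scale $r$} consists of $x\in\Omega_r$ and a point $x'$ of one of two kinds. Either $x'\in\Omega_r$, and we set $\iota=\min(1,|x-x'|/r)^{1/2}$. Or $s\leq1$ and $x'=0$, and we set $\iota=1$. Write $[\varphi]=\varphi(x)-\varphi(x')$.

\subsection{The noiseless actor}
\begin{lemma}\label{lem:actor}
(a) If $s\leq1$, then $|U|_r\leq Cs^\alpha$ and $\sup_{\Omega_r}|U-Ax|\leq CKc\,s^\alpha$.

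(b) If $s\geq1$, then $j(U)=0$ on $\Omega_r$ and $|g(U)|_r\leq C\omega(s)$. If also $r\leq r_0/20$, then
\[
g(U(\tau,r\theta))=G^0(\bar t,s_*)+\eta\,w(\bar t,s_*)Y(\theta)+O(\eta^2).
\]
\end{lemma}
\begin{proof}
(a) For a pair at scale $r$, \eqref{eq:U}, \eqref{eq:L}, (B1) and (B3) give
\[
\frac d{dt}|[U]|\leq(1+\mu+Cs^\alpha)|[U]|+C\iota\big(cks+K\varepsilon s^\alpha+Kc\,s^{3/2}\big).
\]
Also $|[U_0]|\leq C\iota\,s(0)$. By \eqref{eq:gronwall}, $|[U]|\leq C\iota(s+K\varepsilon s^\alpha/\mu+Kc\,s^{3/2})\leq C\iota s^\alpha$. Since $U(\tau,0)=0$, the first bound follows.

For the second bound, note that $U-Ax$ vanishes on $\Omega_r$ at time $0$, and that
\[
\begin{aligned}
\frac d{dt}(U-Ax)={}&\big(\nabla g(U)-\nabla g(Ax)\big)+\big(\nabla g(Ax)-Ax\big)+\Big(\frac DM-1\Big)\nabla g(U)\\
&+c\,\nabla j(U)^\top\frac{Z-Nx}{\varepsilon M}+ck\big(\nabla j(U)^\top-I\big)Ax .
\end{aligned}
\]
Using \eqref{eq:g} and $|\nabla j(U)-I|\leq C|U|\leq Cs^\alpha$, we get
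\[
\frac d{dt}|U-Ax|\leq(1+\mu)|U-Ax|+C(\vartheta^{1-\alpha}+K\varepsilon)s^\alpha+CKc\,s^{3/2}.
\]
Now apply \eqref{eq:gronwall}, recalling that $\vartheta^{1-\alpha}$ and $\varepsilon$ are at most $c\mu$.

(b) Let $U_*=U(\tau_r,\cdot)$. Either $\tau_r=0$ and $U_*=U_0$, or $s_*=1$ and (a) applies at time $\tau_r$. In both cases $|U_*|\geq s_*/5$ on $\Omega_r$, and $|U_*|_r\leq Cs_*$. Put $t(x)=\varepsilon\int_{\tau_r}^\tau D(\tau',x)d\tau'$. By (B1), $D>0$ and $|t(\cdot)-\bar t|_r\leq CK\varepsilon^{3/4}\bar t$. In particular $t(x)\leq6/\gamma$ by \eqref{eq:age}. Since $j$ vanishes for $|u|\geq\frac18$, Lemma \ref{lem:flow}(a) shows that $\Phi_{t(x)}U_*(x)$ solves \eqref{eq:U}. Therefore
\[
j(U)=0,\qquad g(U(\tau,x))=G(t(x),U_*(x))\qquad\text{on }\Omega_r .
\]
The bound $|g(U)|_r\leq C\omega(s)$ now follows from Lemma \ref{lem:flow}(a), because $s_*+\bar t\leq3s$.

Let $r\leq r_0/20$. If $\tau_r=0$, then $U_*(r\theta)=s_*\theta$ with $s_*\leq R$. Otherwise $s_*=1$ and $U_*(r\theta)=\theta+O(Kc)$. By Lemma \ref{lem:flow}(a), $g(U(\tau,r\theta))=G(\bar t,s_*\theta)+O(Kc+K\varepsilon^{3/4}R^{1/4})$. This error is $O(\eta^2)$, and Lemma \ref{lem:flow}(b) completes the proof.
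\end{proof}

We now insert Lemma \ref{lem:actor} and (B1) into the definition of $S_0$. Since $g(0)=0$, $|\nabla g(u)|\leq2|u|$, $2\alpha\geq\frac32$ and $Kc\leq1$,
\begin{equation}\label{eq:S0}
|S_0|_r\leq\begin{cases}C\varepsilon Ms^{3/2},&s\leq1,\\ C\varepsilon\,m\,\omega(s),&s\geq1.\end{cases}
\end{equation}
For $s\leq1$ we have $S_0=\varepsilon M(g(Ax)+O(Kc\,s^{3/2}))$ on $\Omega_r$, and $g(Ax)$ is radial there. For $s\geq1$ we have $S_0=\varepsilon m(g(U)+O(K\varepsilon^{1/2}))$. So for $r\leq r_0/20$ and $i=2,3$,
\begin{equation}\label{eq:pattern}
\int_{S^2}Y_i(\theta)S_0(r\theta)d\theta=\begin{cases}O(\varepsilon M\eta^2s^{3/2}),&s\leq1,\\ \varepsilon m\big(\eta\,w(\bar t,s_*)\|Y_i\|^2+O(\eta^2)\big),&s\geq1.\end{cases}
\end{equation}

\subsection{Residual analysis}
The residual $e$ collects the noise, the entropy and the lag of the critic. We show that it is small at every scale, however large $A$ has become.

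\begin{lemma}\label{lem:error}
For all $r\leq1$ we have $|e|_r\leq\nu^{1/3}m$. If $s\leq1$, then $|e-e(\tau,0)|_r\leq\nu^{1/3}Ms^\alpha$. Moreover, for every $\varphi\in C_b^1$ and every $x$,
\begin{equation}\label{eq:weak}
|\E\varphi(u)-\varphi(U)|\leq C_*\sqrt\nu\,\|\varphi\|_{C^1}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\check s=\min(s,1)^\alpha$. For the claims about $e$ it suffices to show that each of its three terms $e_i$ satisfies
\begin{equation}\label{eq:goal}
|e_i(x)|\leq C_*\sqrt\nu\ln(1/\nu)\,m,\qquad |[e_i]|\leq C_*\sqrt\nu\ln(1/\nu)\,m\,\check s\,\iota
\end{equation}
for every pair at scale $r$. We will use $m\geq\frac14$, $\tau_1\leq C_*$, $|P(x)|\leq Cm$, $|[P]|\leq C_*m\check s\iota$ and $|[U_0]|\leq C_*\check s(0)\iota$.

\emph{Step 1: distance to the noiseless actor.} Let $\mathsf n$ solve $d\mathsf n=-\nu\mathsf n\,d\tau+\sqrt{2\lambda\nu}\,dB$ with $\mathsf n_0=\sqrt\nu\xi$. Put $\mathsf n^*=\nu+\sup_{\tau\leq\tau_1}|\mathsf n|$, so that $\E(\mathsf n^*)^2\leq C_*\nu$. The process $y=u-U-\mathsf n$ satisfies
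\[
y'=h(u)-h(U)-\nu y-\nu U,\qquad y(0)=0 .
\]
Take $r=\min(|x|,1)$. By Lemma \ref{lem:actor}(a), there is $s_0\in(0,1)$, depending only on $\vartheta$, such that $|U|\leq\vartheta/2$ while $s\leq s_0$. On the ball $|u|\leq\vartheta$ the force $h=cZ$ does not depend on $u$. Suppose $\mathsf n^*$ is below a suitable threshold, which is independent of $\nu$. Then $u$ stays in this ball and $|y|\leq6R\nu\tau_1$ for as long as $s\leq s_0$. This covers all times when $x=0$.

After $s$ reaches $s_0$, the remaining integral $\int L\,d\tau$ is at most $C_*$, by \eqref{eq:A}, \eqref{eq:age} and \eqref{eq:L}. Gronwall's inequality then gives $|u-U|\leq C_*\mathsf n^*$. Above the threshold we use $1\leq C_*\mathsf n^*$. In all cases,
\begin{equation}\label{eq:E}
\cE:=\min\Big(1,\sup_{\tau\leq\tau_1,\,x}|u-U|\Big)\leq C_*\mathsf n^*,\qquad \E\cE^2\leq C_*\nu .
\end{equation}
This proves \eqref{eq:weak}.

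\emph{Step 2: the noise term.} Suppose a function $y\geq0$ satisfies $y(0)\leq\Theta\check s(0)$ and $y'\leq Ly+\Theta m\check s$ for a constant $\Theta$. Then
\begin{equation}\label{eq:G2}
y\leq C_*\Theta\check s .
\end{equation}
Before $\tau_r$ this follows from \eqref{eq:L} and \eqref{eq:gronwall}. After $\tau_r$ it follows from \eqref{eq:L} and \eqref{eq:age}.

The noise cancels in $[u]$. So \eqref{eq:G2} gives $|[u]|+|[U]|\leq C_*\check s\iota$ on every path. Let $\tilde u,\tilde U$ denote the actors at $x'$, and let $h=h(\tau,x,\cdot)$. Then
\[
\frac d{d\tau}\big([u]-[U]\big)=\big\{h(u)-h(\tilde u)-h(U)+h(\tilde U)\big\}+\big\{[h](\tilde u)-[h](\tilde U)\big\}-\nu[u].
\]
By the mean value formula, the first brace is at most $L|[u]-[U]|+C_*m\cE|[U]|$. The second is at most $C_*\cE|[P]|$. Hence $|[u]-[U]|\leq C_*(\cE+\nu)\check s\iota$ by \eqref{eq:G2}. Applying the mean value formula to $a$ and taking expectations,
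\[
|[\bar a-a(U)]|\leq C_*\E\big(|[u]-[U]|+\cE|[U]|\big)\leq C_*\sqrt\nu\,\check s\iota .
\]
Together with \eqref{eq:weak}, this gives \eqref{eq:goal} for $(\bar a-a(U)):P$.

\emph{Step 3: the entropy term.} The gradient of $(|u|^2-16R^2)_+^3$ vanishes on the support of $h$. It\^o's formula for this function therefore gives $\E|u|^4\leq C_*$. By \eqref{eq:A} and \eqref{eq:age}, $\int_0^\tau m\,d\tau'\leq C_*(1+\ln\Lambda)$. The maximum principle for the Fokker--Planck equation now gives
\[
\ln\sup_u\pi_\tau(x,u)\leq C_*\mathcal L,\qquad \mathcal L:=\ln(1/\nu)+\ln\Lambda,
\]
and the same bound holds at $x'$. Let $\varrho,\tilde\varrho$ be the densities of $\pi_\tau(x,\cdot),\pi_\tau(x',\cdot)$ with respect to $\cN=\cN(0,\lambda I_3)$. Since $y\ln^2y$ is bounded on $(0,1]$, the last two bounds imply
\[
\int\varrho(1+|\ln\varrho|)^2d\cN+\int\tilde\varrho(1+|\ln\tilde\varrho|)^2d\cN\leq C_*\mathcal L^2 .
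\]
In particular $|\Psi(x)|\leq C_*\nu\mathcal L$. Next, $|\varrho\ln\varrho-\tilde\varrho\ln\tilde\varrho|\leq|\varrho-\tilde\varrho|(1+|\ln\max(\varrho,\tilde\varrho)|)$. By Cauchy--Schwarz and the bound of the Hellinger distance by relative entropy,
\[
|[\Psi]|\leq C_*\nu\mathcal L\Big(\int(\sqrt\varrho-\sqrt{\tilde\varrho})^2d\cN\Big)^{1/2}\leq C_*\nu\mathcal L\;\KL\big(\pi_\tau(x,\cdot)\|\pi_\tau(x',\cdot)\big)^{1/2}.
\]
Girsanov's theorem bounds this relative entropy by
\[
\frac{|[U_0]|^2}{2\nu}+\frac{C_*}\nu\int_0^\tau|[P]|^2d\tau'\leq\frac{C_*}\nu\Lambda^{1.1\gamma}\check s^2\iota^2 .
\]
Here we used \eqref{eq:m}, the monotonicity of $\Lambda$, and $\int_0^\tau m\check s^2d\tau'\leq C_*\check s^2$. By \eqref{eq:m} again, $\Lambda^{0.55\gamma}(1+\ln\Lambda)\leq C_*m$. So \eqref{eq:goal} holds for $\Psi$.

\emph{Step 4: the lag of the critic.} Only $\delta=1/(\beta\nu)\geq1$ needs attention. By \eqref{eq:m},
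\[
|P(\tau,x)|\leq C\,\Pi(x),\qquad \Pi(x):=\max(1,r_0/|x|)^{1.1\gamma}.
\]
It\^o's formula gives $|\partial_\tau\bar a|\leq C_*\Pi\,\mathbb P(|u|\leq4R)$ and $|\partial_\tau\E|u|^2|\leq C_*\Pi$. For $|x|\geq r_0$ we have $|U|\geq5R$, so this probability is at most $C_*\nu$ by \eqref{eq:E}.

Put $\tilde h=h-\nu u$ and $\cJ=\int|\nabla_u\ln\pi|^2\pi\,du$. The Gaussian bounds in the proof of Lemma \ref{lem:local} justify integration by parts in the Fokker--Planck equation, which gives
\[
\partial_\tau\int\pi\ln\pi=-\lambda\nu\cJ-\int\pi\dv\tilde h,\qquad
\partial_\tau\cJ=\int\big(2\nabla^2\ln\pi:\nabla\tilde h-2\lambda\nu|\nabla^2\ln\pi|^2\big)\pi\leq\frac{\|\nabla\tilde h\|^2_\infty}{2\lambda\nu}.
\]
Since $\cJ=3/\nu$ at time $0$, we obtain $\nu\cJ\leq C_*\Pi^2$. Hence $|\partial_\tau\Psi|\leq C_*\nu\Pi^2$.

Extend $z,\bar a,\Psi,p$ to $\tau<0$ by their initial values. Equation \eqref{eq:z} remains valid, because the initial critic is stationary. Denote backward difference quotients in $\tau$ with step $\epsilon$ by a superscript $\epsilon$. In the variable $y=\sqrt\delta\,x$, the function $W=\delta z^\epsilon$ solves
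\[
\partial_\tau W+\delta^{-1}W-\bar a:\nabla_y^2W=\Sigma,\qquad W(0,\cdot)=0,
\]
where $\Sigma=\bar a^\epsilon:P(\tau-\epsilon)+\Psi^\epsilon+p^\epsilon(\bar a-I):P_0$. By the bounds above,
\[
|\Sigma|\leq C_*\nu+C_*\Pi^2\mathbf 1_{\{|x|\leq r_0\}}.
\]
The last term has $L^6(dy)$ norm at most $C_*(\sqrt\delta\,r_0)^{1/2}\leq C_*\nu$.

We use two standard facts \citep[Chapters II and IV]{lsu}. First, for $\varphi\in W^{1,2}_6((0,\tau_1)\times\R^3)$ vanishing at time $0$, we have $\|\partial_\tau\varphi\|_{L^6}+\|\nabla^2\varphi\|_{L^6}\leq C\|(\partial_\tau-\Delta)\varphi\|_{L^6}$. Second, since $6>3+2$, the $W_6^{1,2}$ norm of such a $\varphi$ controls $\sup(|\varphi|+|\nabla\varphi|)$. As $|\bar a-I|\leq C(c+\varepsilon^{3/4})$ is small, the first estimate persists for $\partial_\tau-\bar a:\nabla^2$. With a constant $C_*$ it also allows bounded lower-order terms.

Apply these facts to $\varphi=e^{-(1+|y-y_0|^2)^{1/2}}W$, for arbitrary $y_0$. This gives $|W|+|\nabla_yW|\leq C_*\nu$, uniformly in $\epsilon$. Letting $\epsilon\to0$, we find that $|\delta\partial_\tau z|\leq C_*\nu$, and that $\delta\partial_\tau z$ is Lipschitz in $x$ with constant $C_*\nu\sqrt\delta\leq C_*\sqrt\nu$. Since $r\leq\check s$, \eqref{eq:goal} holds for this term as well.
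\end{proof}

\section{Formation of the singularity}\label{sec:blowup}
\begin{proposition}\label{prop:close}
For suitable absolute constants $K$ and $k_0$, (B) holds on $[0,T)$.
\end{proposition}
\begin{proof}
We first assume (B) on $[0,\tau_1]$ and improve each inequality in it strictly. We use only (B2), the implication \eqref{eq:s1}, the bounds \eqref{eq:S0} and \eqref{eq:pattern}, and Lemmas \ref{lem:linear} and \ref{lem:error}.

\emph{Step 1: the Hessian.} Let $s\geq1$. By (B2), \eqref{eq:S0} and Lemma \ref{lem:error}, for all $r'>0$,
\[
|S_0+e|_{r'}\leq C\varepsilon\,m(r)\,\omega(s)\max\{(r/r')^{1.1\gamma},(r'/r)^{1/4}\}.
\]
So \eqref{eq:lin1} gives $|P-m(r)P_0|_r\leq C\varepsilon\,m(r)\,\omega(s)$.

Let $s\leq1$. For all $r'>0$ we have
\[
|S_0|_{r'}\leq C\varepsilon M\min\{(Ar')^{3/2},(Ar')^{1/4}\},\qquad |e-e(\tau,0)|_{r'}\leq C\nu^{1/3}M(Ar')^\alpha .
\]
Apply \eqref{eq:lin1} to both functions and \eqref{eq:lin2} to $S_0$. Since $\alpha<1$ and $Z(P_0)=0$, we obtain
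\[
\begin{aligned}
|P-m(r)P_0|_r+|m(r)-M|&\leq C\varepsilon Ms+C_*\nu^{1/3}Ms^\alpha,\\
|Z-Nx|_r&\leq C\varepsilon Ms^{3/2}+C_*\nu^{1/3}Ms^\alpha .
\end{aligned}
\]
The constants $C$ do not depend on $K$. Fix $K$ to be a large multiple of them. For small $\nu$, (B1) and the last inequality of (B3) then hold with their right sides halved.

\emph{Step 2: the feedback.} Insert \eqref{eq:pattern} into the definition of $N$ and change variables to $s=Ar$. The radii $r\geq r_0/20$ have $s\geq R$. By \eqref{eq:S0}, they contribute $O(R^{-3/4})=O(\eta^2)$ to $k$. Thus
\[
k=\frac{15\|Y_3\|^2}{4\pi}\,\eta\int_1^{Ar_0/20}\kappa_3(s/A)\,\frac mM\,w\,\frac{ds}{s^2}+O(\eta^2).
\]
The integrand is nonnegative and at most $Cs^{-2}$. On $[s_1,2s_1]$ we have $\kappa_3\geq\frac12$, $m/M\geq\frac14$ by (B2), and $w\geq\frac12$ by \eqref{eq:s1}. So the coefficient of $\eta$ lies between $3k_0$ and $C$, for an absolute constant $k_0\in(0,1]$. For small $\eta$ we get $2k_0\eta\leq k\leq\frac12$.

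\emph{Step 3: growth across scales.} By \eqref{eq:moments},
\begin{equation}\label{eq:rate}
-r\partial_r\ln m=\frac{\kappa_2(r)}{8\pi m}\int_{S^2}Y_2(\theta)(S_0+e)(r\theta)\,d\theta .
\end{equation}
Suppose $s\geq s_1$ and $r\leq r_0/20$. By \eqref{eq:pattern}, the right side equals $\gamma\kappa_2(r)(w+O(\eta))+O(\nu^{1/3})$. By \eqref{eq:s1}, this lies in $[0.9\gamma,1.1\gamma]$.

On the remaining radii, integrate the absolute value of \eqref{eq:rate} against $dr/r$. The range $s\leq s_1$ contributes $O(\varepsilon)$. The range $r_0/20\leq r\leq1$ contributes $O(\varepsilon^{3/4}+\nu^{1/3}\ln(20/r_0))$, because $S_0$ vanishes for $|x|\geq r_0/4$. Over these two ranges $\ln\hat s$ varies by at most $\ln(20s_1)$. Finally, $m(1)=p+O(\nu^{1/3})$. Since $r_0=\nu^3$, (B2) holds with $\frac23$ and $\frac32$ in place of $\frac12$ and $2$.

\emph{Step 4: the initial time and continuation.} For $\varsigma\in[0,1]$, solve the stationary equation at time $0$ with the right side of \eqref{eq:z} multiplied by $\varsigma$. This is a linear, uniformly elliptic equation with smooth coefficients. Its solution $P^\varsigma=P_0+\varsigma\cT(S_0+e)$ depends continuously on $\varsigma$ in every $C_b^i$. Define $m=1+\varsigma m_{S_0+e}$, and consider (B1) and (B2) with $\varsigma\gamma$ in place of $\gamma$. They hold strictly at $\varsigma=0$.

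At time $0$ we have $U=U_0$, $\bar t=0$, $s_*=s$ and $\delta\partial_\tau z=0$. So \eqref{eq:s1}, Lemma \ref{lem:actor}, and the estimates of $\bar a-a(U)$ and $\Psi$ require no hypothesis. Consequently \eqref{eq:S0}, \eqref{eq:pattern} and Lemma \ref{lem:error} follow from (B1) and (B2) alone, and Steps 1 and 3 improve these two conditions strictly. The best constants in them are continuous in $\varsigma$. Indeed $|P-P(0)|_r\leq Cr\|P\|_{C^1}$ and $\alpha<1$, so small radii contribute uniformly little. Hence (B1) and (B2) hold at $\varsigma=1$. Steps 1 and 2 then give (B3) at time $0$.

By Lemma \ref{lem:local}, the functions $m$, $N$, $A$ and the best constants in (B) are continuous in $\tau$, for the same reason. The strict improvement therefore propagates (B) to all of $[0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the volatility \eqref{eq:a} and the initial policy \eqref{eq:pi0}. Lemma \ref{lem:local} gives existence, uniqueness and smoothness. By Proposition \ref{prop:close} and \eqref{eq:riccati}, the rescaled lifespan satisfies $T\leq5/(\varepsilon\gamma)$. The lifespan in the original time is $\nu T$, which is at most $T_0$ for small $\nu$. From here on $\nu$ is fixed.

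(i) If $A$ were bounded on $[0,T)$, then (B1), \eqref{eq:m} and $\alpha\geq\frac12$ would bound $P(\tau,\cdot)$ in $C_b^{1/2}$, contrary to Lemma \ref{lem:local}. So $A\to\infty$ as $\tau\uparrow T$. Integrating the upper bound in \eqref{eq:riccati} from $\tau$ to $T$ gives $(r_0A)^{-1.1\gamma}\leq9\varepsilon\gamma(T-\tau)$. By \eqref{eq:m},
\[
M\geq\tfrac14(r_0A)^{0.9\gamma}\geq\tfrac14\big(9\varepsilon\gamma(T-\tau)\big)^{-9/11}.
\]
Since $(v_{\hat x\hat x}(0))^\circ=MP_0/\nu$, this proves (i).

(ii) Fix $\tau$ and a state with $|x|=1/(2A(\tau))$. By Lemma \ref{lem:actor}(a), $|U|=\frac12+O(\eta^2)$. Hence $\nabla g(U)=U$, and $j$ vanishes near $U$. Apply It\^o's formula to $g(u)$, and \eqref{eq:weak} to the functions $\nabla g\cdot\nabla a_{ii'}$. This gives
\[
\partial_\tau\E g(u)\geq\varepsilon D|U|^2-C_*\sqrt\nu\,M\geq\varepsilon M/5 .
\]
On the other hand, in the original time the law of the actor is transported by the velocity $\nabla_u\bH-\lambda\nabla_u\ln\pi$. So Cauchy--Schwarz gives $\partial_\tau\E g(u)\leq C\nu\,\cA^\tau(x)^{1/2}$. Now (ii) follows from the lower bound on $M$.

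(iii) For $x\neq0$ the matrix $P(\tau,x)$ is bounded on $[0,T)$ by \eqref{eq:m}. So $u^x_\tau$ converges almost surely as $\tau\uparrow T$, which defines $\pi_T(x,\cdot)$ and $\bar a(T,x)$. Fix $r\leq r_0/20$. For $\tau$ close to $T$ we have $s(\tau,r)\geq s_1$. Since $P_0:a=\varepsilon g$, Lemma \ref{lem:actor}(b), \eqref{eq:s1} and \eqref{eq:weak} give
\[
\int_{S^2}Y_2(\theta)\,P_0:\bar a(\tau,r\theta)\,d\theta\geq\varepsilon\big(0.99\,\eta\|Y_2\|^2-C\eta^2\big)-C_*\sqrt\nu\geq\varepsilon\eta .
\]
By dominated convergence this holds at $\tau=T$, for every $r\leq r_0/20$. If $\bar a(T,x)$ had a limit as $x\to0$, the integral would tend to $0$ with $r$, because $Y_2$ has mean zero. Hence there is no limit.
\end{proof}

\end{document}
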